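# Aggregate Forecasts for Computing and Learning Equilibria in Anonymous Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymity makes approximate Nash equilibria of one-shot games tractable. We show that it does the same for stochastic games. Each of $N$ agents has its own state, rewards and transitions, which depend arbitrarily on the number of agents playing each action. We assume no homogeneity, continuity, monotonicity or polymatrix structure. For a fixed horizon and number of actions, we compute an $\epsilon$-Nash equilibrium in time $L^{\mathrm{poly}(1/\epsilon)}$, where $L$ is the input size. This holds for arbitrary finite state spaces when $N$ is large enough, and for every $N$ when the state spaces are fixed. If the joint state is public, we obtain an $\epsilon$-subgame-perfect equilibrium. Agents who do not know the game, and see each other only through the action counts, learn an $\epsilon$-Nash equilibrium in polynomially many episodes. The exponent in the running time must grow as a power of $1/\epsilon$ unless PPAD has subexponential algorithms.

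## I. Introduction

A game in which each of $N$ agents carries its own state has exponentially many joint states and joint actions. If the agents affect each other only through how many of them play each action, then its description has polynomial size. We ask whether an equilibrium can then also be found at polynomial cost.

Kara and Başar [1] use this anonymity for learning. Their aggregate fictitious play indexes beliefs and Q-tables by action counts. Its guarantee covers a repeated matrix game that is polymatrix and in which fictitious play already converges. For general one-shot anonymous games with a fixed number of actions, Daskalakis and Papadimitriou [2] gave a polynomial-time approximation scheme, which was improved in [3]–[6]. Recent work rules out a fully polynomial scheme under hardness assumptions on PPAD [7], [8]. None of these results allows actions to affect future states.

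States create two difficulties. First, the counts do not determine the continuation game, because it matters which agents are in which states. Second, fluctuations of the counts do not average out. A transition that depends on the parity of a count, or on a threshold, can stay random as $N$ grows. A belief must therefore specify a distribution at each of polynomially many public histories. These distributions are coupled forward through the states and backward through the values, so enumerating beliefs, as one does in the one-shot case, takes exponential time.

We overcome both difficulties with *aggregate forecasts*, which attach a Gaussian prediction of the next count to every public history. For a fixed horizon and number of actions, our contributions are as follows:

- We compute an $\epsilon$-Nash equilibrium in time $L^{\mathrm{poly}(1/\epsilon)}$ when local states are private (Theorem 1), and an $\epsilon$-subgame-perfect equilibrium when they are public (Theorem 2).
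- We give uncoupled dynamics that reach an $\epsilon$-Nash equilibrium of an unknown game after a number of episodes polynomial in $N$, $1/\epsilon$ and the sizes of the state spaces (Theorem 3).
- We show that inverse-polynomial accuracy is PPAD-hard with two stages and two actions (Theorem 4). One-shot games, in contrast, reach this accuracy in quasi-polynomial time [3], [4].

To our knowledge, this is the first approximation scheme for anonymous stochastic games with heterogeneous agents and unrestricted dependence on the counts. The closest dynamic results come from mean-field games, which assume identical agents and continuous dependence on the population [9], [10]. Yardim and He [11] allow heterogeneity, but their error has a bias that grows with it, and their learning result needs Lipschitz and monotonicity conditions. These models permit coupling through the distribution of local states, whereas our coupling is through actions and a global state.

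Several ingredients are borrowed. Smoothing an anonymous game by exploration appears in [5], [6], and [6] shows that two moments then describe the counts. Our sparse Q-tables use Maurey's sampling argument [12], in the spirit of [13]–[15]. The two-pass search resembles [16], [17]. The learning argument uses the known-entry method of [18], [19], and communication through actions as in [20]. The new steps are the search for a consistent forecast over the whole history tree and the use of biased exploration to make that forecast correct in total variation.

**Preliminary Notation.** Let $[M]:=\{1,\dots,M\}$. We write $|\cdot|$ for the Euclidean norm of the entries of a vector, matrix or tuple, and $\varphi_\Gamma$ for the centered Gaussian density with covariance $\Gamma$. The action set is $\mathbb A=[n]$ with $n\ge2$, its uniform distribution is $\bar u$, and $d:=n-1$. For $a\le d$, let $e(a)$ be the $a$-th unit vector of $\mathbb R^d$, and let $e(n):=0$. For $u\in\mathbb R^n$, let $e(u):=\sum_a u(a)e(a)$.

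## II. Framework and Problem Description

### A. Anonymous Stochastic Games

The game has $H$ stages, a global state $z_t$ in a finite set $\mathbb S_0$, and local states $s^i_t$ in a finite set $\mathbb S$. The state $z_1$ is fixed, and the states $s_1^i\sim\rho^i$ are independent. At stage $t$, the agents simultaneously choose actions $a^i_t$, which produce the *aggregate*
$$x_t:=\sum_{i=1}^N e(a^i_t)\in\mathbb X:=\{x\in\mathbb Z_{\ge0}^d:\mathbf 1^Tx\le N\}.$$
Agent $i$ receives $r^i_t(z_t,s^i_t,a^i_t,x_t)\in[0,1]$. The next states are drawn independently:
$$s^i_{t+1}\sim P^i_t(\cdot\mid z_t,s^i_t,a^i_t,x_t),\qquad z_{t+1}\sim P^0_t(\cdot\mid z_t,x_t).$$
Each agent maximizes its expected total reward.

The input consists of rational tables for $\rho$, $r$ and $P$, with total bit length $L\ge N|\mathbb S||\mathbb S_0||\mathbb X|$. Entries at impossible pairs $(a,x)$ are filled in arbitrarily. The anonymous games of [1] are the case $H=|\mathbb S|=|\mathbb S_0|=1$.

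### B. Observations and Equilibria

A *node* at stage $t$ is a public history $v=(z_1,x_1,\dots,x_{t-1},z_t)$. Its prefixes are $v_1,\dots,v_t=v$, and its children are $c=(v,x,z')$ for $x\in\mathbb X$ and $z'\in\mathbb S_0$. Nodes at stage $H+1$ are terminal.

Under *aggregate observation*, an agent sees the current node and its own states and actions. Under *full observation*, it sees all current states and all past states and actions. Strategies may depend on everything observed, and agents randomize independently.

A profile is an *$\epsilon$-Nash equilibrium* if no agent gains more than $\epsilon$ by changing its strategy. Under full observation, it is *$\epsilon$-subgame-perfect* if this holds after every history.

### C. Problem Statement and Conventions

Our goal is to compute such equilibria from the tables, and to learn them when the tables are unknown.

Throughout, $n$ and $H$ are fixed and, without loss of generality, $1/\epsilon\ge2$ is an integer. We write $A\lesssim B$ if $A\le\epsilon^{-c}B$ for some $c$ depending only on $n$ and $H$. Set
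$$\delta:=\frac{\epsilon}{8H^2},\qquad \kappa:=\frac{\delta}{2n},\qquad \lambda:=\kappa^{2H}.$$
We use three further parameters, $R$, $1/\eta$ and $k$. They are chosen in this order as sufficiently large powers of $1/\epsilon$, and the exponents hidden in $\lesssim$ never depend on them. Unless stated otherwise, we assume
$$N\ge\epsilon^{-C}\log_2(2|\mathbb S_0|),\tag{1}$$
where $C=C(n,H)$ is chosen last and is sufficiently large.

## III. Succinct Representation of the Aggregate

We describe the distribution of a count by a parameter in the compact convex set
$$\Theta:=\{(m,\Gamma): m\in[\kappa,1]^d,\ \mathbf 1^Tm\le1-\kappa,\ \lambda I\preceq\Gamma\preceq I\}.$$
For $\theta=(m,\Gamma)\in\Theta$, let
$$f_\theta(x):=N^{-d/2}\varphi_\Gamma\big((x-Nm)/\sqrt N\big),$$
and let $g_\theta$ be the distribution on $\mathbb X$ proportional to $f_\theta$. In dimensions up to $dH$, and for $\lambda I\preceq\Gamma\preceq HI$, differentiation gives
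$$\varphi_\Gamma(w)+|\nabla_{w,\Gamma}\,\varphi_\Gamma(w)|\lesssim \exp\big(-|w|^2/(4H)\big).\tag{2}$$

**Lemma 1.** For $\theta,\theta'\in\Theta$:

(a) $|\sum_{x\in\mathbb X}f_\theta(x)-1|\lesssim N^{-1/2}$, and hence $\max_xg_\theta(x)\lesssim N^{-1/2}$;

(b) $g_\theta(\{x:|x-Nm|>R\sqrt N\})\lesssim1/R$;

(c) $\|g_\theta-g_{\theta'}\|_1\lesssim\sqrt N\,|\theta-\theta'|$.

*Proof.* Let $w_x=(x-Nm)/\sqrt N$. The sum of $f_\theta$ over $\mathbb Z^d$ is a Riemann sum for $\int\varphi_\Gamma=1$ with mesh $N^{-1/2}$. By (2), its error is $\lesssim N^{-1/2}$, and $\sum_x|w_x|f_\theta(x)\lesssim1$. Points outside $\mathbb X$ have $|w_x|\ge\kappa\sqrt{N/d}$. Markov's inequality now gives (a) and (b). For (c), differentiate $f_\theta$ along the segment from $\theta$ to $\theta'$, sum (2) over $x$, and normalize using (a). ∎

Let $\Theta_N$ consist of the points of $\Theta$ whose coordinates are multiples of $N^{-2}$. It has $N^{O(n^2)}$ elements. Since $\Theta$ is convex and contains a ball whose radius depends only on $n$, every point of $\Theta$ is within $1/N$ of $\Theta_N$.

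**Remark 1.** For $\theta\in\Theta_N$, the algorithms replace $g_\theta$ by a rational distribution within $2^{-N}$ of it. This error is absorbed by the error terms below, and all computations are then exact in rational arithmetic. □

The next lemma is a local limit theorem, proved by the classical Fourier method. It lets one agent's contribution be replaced by an arbitrary vector, which will represent a deviation.

**Lemma 2.** Let $t\le H$ and $D=dt$. Let $Y^1,\dots,Y^N$ be independent random vectors in $\{e(a):a\in\mathbb A\}^t$, each taking every value with probability at least $\kappa^H$. Put $M=\sum_j\mathbb EY^j$ and $\Sigma=N^{-1}\sum_j\mathrm{Cov}(Y^j)$. Then $\lambda I\preceq\Sigma\preceq HI$. Moreover, for all $i\in[N]$, $y\in\{0,1\}^D$ and $x\in\mathbb Z^D$,
$$\Big|N^{D/2}\,\mathbb P\Big(y+\sum_{j\ne i}Y^j=x\Big)-\varphi_\Sigma\Big(\frac{x-M}{\sqrt N}\Big)\Big|\lesssim N^{-1/2}.$$

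*Proof.* The difference of two independent copies of $Y^j$ equals each signed unit vector with probability at least $\lambda$. Hence $\mathrm{Cov}(Y^j)\succeq\lambda I$. The upper bound follows from $|Y^j|^2\le H$.

Let $\chi_j$ be the characteristic function of $Y^j-\mathbb EY^j$, and let $\bar\chi_j(\xi)=\exp(-\xi^T\mathrm{Cov}(Y^j)\xi/2)$. On the cube $[-\pi,\pi]^D$,
$$|\chi_j(\xi)|^2\le1-2\lambda\sum_l(1-\cos\xi_l)\le1-4\lambda|\xi|^2/\pi^2.$$
Thus $|\chi_j|$ and $\bar\chi_j$ are at most $\exp(-\lambda|\xi|^2/5)$ there. Taylor expansion gives $|\chi_j-\bar\chi_j|=O(|\xi|^3)$. The characteristic function of the constant $y-\mathbb EY^i$ differs from $\bar\chi_i$ by $O(|\xi|)$.

Replace the factors one at a time. On the cube, the characteristic function of $y+\sum_{j\ne i}Y^j-M$ then differs from $\prod_j\bar\chi_j$ by at most
$$O(|\xi|+N|\xi|^3)\exp\big(-\lambda(N-2)|\xi|^2/5\big).$$
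This expression also bounds $\prod_j\bar\chi_j$ outside the cube, and its integral over $\mathbb R^D$ is $\lesssim N^{-(D+1)/2}$. Fourier inversion, on the cube for the lattice variable and on $\mathbb R^D$ for the Gaussian, completes the proof. ∎

## IV. Aggregate Forecasts

### A. Consistent Forecasts

A *forecast* assigns $\theta_v=(m_v,\Gamma_v)\in\Theta$ to each nonterminal node $v$. If $v$ is at stage $t$, the forecast gives its child $c=(v,x,z')$ the probability
$$p_{\theta_v}(c):=g_{\theta_v}(x)P^0_t(z'\mid z_t,x).$$
An agent who believes that nodes evolve in this way, regardless of its own actions, faces a Markov decision process with state $(v,s^i)$. We call this its *forecast problem*.

A *table* is an array $q=(q^i(s,a))$ indexed by agents, local states and actions. Define
$$(T_cq)^i(s,a):=r^i_t(z_t,s,a,x)+\sum_{s'}P^i_t(s'\mid z_t,s,a,x)\max_{a'}q^i(s',a').$$
The optimal Q-tables of the forecast problems vanish at terminal nodes and satisfy
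$$Q^\theta_v=\sum_cp_{\theta_v}(c)\,T_cQ^\theta_c.\tag{3}$$

For $y\in\mathbb R^n$, let $b(y)$ be the distribution proportional to $(y(a)-\max y+\delta)_+$. Its normalizer is at least $\delta$, so $\|b(y)-b(y')\|_1\le4n\|y-y'\|_\infty/\delta$. Call a distribution $u$ on $\mathbb A$ *admissible* if its entries are at least $1/(2n)$. All our policies have the form
$$\pi[q,u]^i(\cdot\mid s):=(1-\delta)\,b(q^i(s,\cdot))+\delta u\tag{4}$$
with $u$ admissible. They play every action with probability at least $\kappa$.

**Remark 2.** Under (4), the expected value of $q^i(s,a)$ is within $\delta+\delta H$ of its maximum when $q$ has entries in $[0,H]$. Hence the policies $\pi[Q^\theta_v,u_v]$ lose at most $2\delta H^2=\epsilon/4$ in every forecast problem, whatever the $u_v$ are. □

Fix a node $v$ at stage $t$. The *frozen law* of agent $i$ along $v$ is the law of $(s_1,a_1,\dots,s_t,a_t)$ when the agent is run alone, with the entries of $v$ fed to its strategy and its kernels whatever it plays. For terminal $v$, the run stops at stage $H$.

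Given policies at $v_1,\dots,v_t$, put $Y^i=(e(a^i_1),\dots,e(a^i_t))$. Under the frozen laws, define
$$m:=\frac1N\sum_i\mathbb E\,e(a^i_t),\qquad\Sigma:=\frac1N\sum_i\mathrm{Cov}(Y^i).$$
The covariance to be forecast depends on what is observed:
$$\Gamma:=\begin{cases}\Sigma_{tt}-\Sigma_{t<}\Sigma_{<<}^{-1}\Sigma_{<t}&\text{under aggregate observation,}\\ \frac1N\sum_i\mathbb E\,\mathrm{Cov}(e(a^i_t)\mid s^i_t)&\text{under full observation.}\end{cases}\tag{5}$$
Here $t$ and $<$ index the block of stage $t$ and the block of all earlier stages. Terms involving $<$ are absent when $t=1$. For policies of the form (4), Lemma 2 and $\mathrm{Cov}(e(a))\preceq I$ give $(m,\Gamma)\in\Theta$.

Let $\Psi_v(q_1,\dots,q_t)$ be the pair $(m,\Gamma)$ produced by the *nominal* policies $\pi[q_l,\bar u]$, $l\le t$.

**Definition 1.** A forecast is *$\eta$-consistent* if, at every nonterminal node,
$$|\theta_v-\Psi_v(Q^\theta_{v_1},\dots,Q^\theta_{v_t})|\le\eta.$$

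Consistency involves only population averages, so it suffices to approximate tables on average. Let $\nu^i_v$ be the frozen law of $s^i_t$ under uniformly random actions, and define the Euclidean seminorm
$$\|q\|_v^2:=\frac1{Nn}\sum_{i,s,a}\nu^i_v(s)\,q^i(s,a)^2.$$

**Lemma 3.**

(a) If $c$ is a child of $v$, then $\|T_cq-T_cq'\|_v\le\sqrt n\,\|q-q'\|_c$.

(b) The pairs $(m,\Gamma)$ produced by two sequences of policies $\pi_l,\pi'_l$ of the form (4) differ by $\lesssim\Delta$, where
$$\Delta:=\frac1N\sum_{i}\sum_{l\le t}\mathbb E\,\|\pi^i_l(\cdot\mid s^i_l)-\pi'^{\,i}_l(\cdot\mid s^i_l)\|_1$$
and the expectation is under the frozen law of $\pi$.

(c) $|\Psi_v(q_1,\dots,q_t)-\Psi_v(q'_1,\dots,q'_t)|\lesssim\max_l\|q_l-q'_l\|_{v_l}$.

*Proof.* By Jensen's inequality,
$$(T_cq-T_cq')^i(s,a)^2\le\sum_{s',a'}P^i_t(s'\mid z_t,s,a,x)\,(q-q')^i(s',a')^2.$$
Averaging the kernel over $s\sim\nu^i_v$ and uniform $a$ gives $\nu^i_c$. This proves (a).

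For (b), couple each agent's two runs until their actions first differ. The average probability that this happens is at most $\Delta$. So $m$, $\Sigma$ and the second line of (5) change by $O(\Delta)$. The first line of (5) has Lipschitz constant $\lesssim1$ on $\{\lambda I\preceq\Sigma\preceq HI\}$.

For (c), the frozen law of $s^i_l$ under any policy is at most $n^H\nu^i_{v_l}$ pointwise. The Lipschitz bound on $b$ and the Cauchy–Schwarz inequality give $\Delta\lesssim\max_l\|q_l-q'_l\|_{v_l}$. ∎

### B. Computing a Consistent Forecast

Each node will be represented by a table from a short list. Let $\mathcal N_v=\{0\}$ at terminal nodes, and otherwise
$$\mathcal N_v:=\Big\{\frac1k\sum_{j=1}^kT_{c_j}q_j:\ c_j\text{ a child of }v,\ q_j\in\mathcal N_{c_j}\Big\}.$$
At stage $t$, these tables have entries in $[0,H-t+1]$. A node has at most $L$ children, so
$$|\mathcal N_v|\le L^{k+k^2+\dots+k^H}\le L^{2k^H}.$$

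A *labeling* assigns $q_v\in\mathcal N_v$ to every node and $\theta_v\in\Theta_N$ to every nonterminal node. It is *$\beta$-valid* if, at every nonterminal node,
$$|\theta_v-\Psi_v(q_{v_1},\dots,q_{v_t})|\le\eta/2,\tag{6}$$
$$\Big\|q_v-\sum_cp_{\theta_v}(c)\,T_cq_c\Big\|_v\le\beta.\tag{7}$$

Condition (7) couples all children of $v$, which are too many to label by enumeration. However, every child has small probability, so a convex relaxation can be rounded at little cost. Put $\alpha:=H/\sqrt k$. A *configuration* is a tuple $(v,q_1,\dots,q_t)$ with $v$ at stage $t$ and $q_l\in\mathcal N_{v_l}$.

> **Algorithm 1: Forecast Search**
>
> 1. Accept all configurations at terminal nodes.
> 2. For $t=H,\dots,1$ and each configuration $(v,q_1,\dots,q_t)$, let $F_c$ be the set of $q$ for which $(c,q_1,\dots,q_t,q)$ is accepted. Accept the configuration if there are a $\theta_v\in\Theta_N$ satisfying (6) and, for every child $c$, a distribution $w_c$ on $F_c$, such that
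> $$\Big\|q_t-\sum_cp_{\theta_v}(c)\sum_{q\in F_c}w_c(q)\,T_cq\Big\|_v\le2\alpha.$$
> Store $\theta_v$ and $(w_c)$.
> 3. Start from an accepted configuration at the root. Use its stored $\theta_v$, choose $q_c\in F_c$ so that (7) holds with $\beta=3\alpha$, and repeat at the children.

**Lemma 4.** Under either observation model, Algorithm 1 returns an $\eta$-consistent forecast in deterministic time $L^{O(Hk^H+n^2)}$.

*Proof.* *Valid labelings are consistent.* Suppose that (7) holds at all nonterminal nodes for a forecast $\theta$ with values in $\Theta$. Backward induction, using (3) and Lemma 3(a), gives
$$\|q_v-Q^\theta_v\|_v\le Hn^{H/2}\beta.\tag{8}$$
By (6) and Lemma 3(c), the forecast of a $3\alpha$-valid labeling is therefore $\eta$-consistent when $k$ is large enough.

*A $2\alpha$-valid labeling exists.* The map $\theta\mapsto(\Psi_v(Q^\theta_{v_1},\dots,Q^\theta_{v_t}))_v$ is a continuous self-map of the compact convex set of forecasts. By Brouwer's theorem, it has a fixed point $\theta^*$.

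Choose the $q_v$ from the leaves upward. Given the $q_c$, sample $k$ children independently from $p_{\theta^*_v}$ and average the corresponding tables $T_cq_c$. This average lies in $\mathcal N_v$, and its expected squared distance from its mean is at most $H^2/k$. So some $q_v\in\mathcal N_v$ satisfies (7) for $\theta^*$ with $\beta=\alpha$. By (8) and Lemma 3(c), the left side of (6) is then $\lesssim\alpha$.

Now round each $\theta_v^*$ to $\Theta_N$. This changes the left side of (6) by at most $1/N$. By Lemma 1(c), it changes the left side of (7) by $\lesssim N^{-1/2}$. For $k$ and then $N$ large enough, the labeling is $2\alpha$-valid.

*The algorithm finds a $3\alpha$-valid labeling.* By backward induction with point masses $w_c$, Step 2 accepts every configuration occurring in a $2\alpha$-valid labeling. In particular, it accepts one at the root.

At an accepted configuration, draw $q_c\sim w_c$ independently. Variances add, so
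$$\mathbb E\Big\|q_t-\sum_cp_{\theta_v}(c)T_cq_c\Big\|_v^2\le4\alpha^2+H^2\sum_cp_{\theta_v}(c)^2\le9\alpha^2,$$
where the last step uses Lemma 1(a) and (1). Fix the $q_c$ one at a time without increasing the conditional expectation of this quadratic. This implements Step 3 deterministically.

*Running time.* There are $L^{O(Hk^H)}$ configurations. The value of $\Psi_v$ is computed by summing over each agent's at most $(n|\mathbb S|)^H$ trajectories. For each $\theta_v$, the test in Step 2 is a rational convex quadratic program, which is solvable exactly in polynomial time [21]. ∎

The same proof applies, with the same parameters, to the game started at any node from any joint state.

## V. From Forecasts to Equilibria

A consistent forecast may still miss the mean count by $\eta N$, while the count fluctuates only on the scale $\sqrt N$. Since rewards need not be continuous, nominal play can be far from equilibrium. We remove this error by biasing the exploration distribution $u$. Remark 2 shows that the bias is harmless for incentives.

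### A. Aggregate Observation

Let $\theta$ be $\eta$-consistent. The agents use $\pi[Q^\theta_v,u_v]$ at node $v$, with the $u_v$ defined from the root downward.

Suppose that $u$ is fixed at the proper prefixes of a node $v$ at stage $t$. Let $M=(M_<,M_t)=\sum_i\mathbb EY^i$ and $\Sigma$ be computed under the frozen laws along $v$. Changing $u_v$ adds a constant to the conditional mean of $e(a^i_t)$ given the agent's past. Hence $M_<$ and
$$B_v:=\Sigma_{t<}\Sigma_{<<}^{-1}$$
do not depend on $u_v$. Also $M_t=M_t^\circ+N\delta\,e(u_v-\bar u)$, where $M^\circ_t$ is the value at $u_v=\bar u$. With $x_<=(x_1,\dots,x_{t-1})$, the equation
$$M_t+B_v(x_<-M_<)=Nm_v\tag{9}$$
therefore has a unique solution $u_v$ whose entries sum to one. We use this solution if it is admissible, and otherwise set $u_v=\bar u$.

Call $v$ *typical* if $|x_l-Nm_{v_l}|\le R\sqrt N$ for all $l<t$. Put $\omega:=\eta+R/\sqrt N$.

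**Lemma 5.** At every typical nonterminal node, (9) holds. Moreover, the matrix $\tilde\Gamma_v$ given by (5) for the biased policies satisfies $|\tilde\Gamma_v-\Gamma_v|\lesssim\omega$.

*Proof.* We show by induction on $t$ that (9) holds, that $|x_<-M_<|\lesssim R\sqrt N$, and that $\|u_v-\bar u\|_1\lesssim\omega$.

The prefixes of $v$ are typical, and the frozen laws along $v$ extend those along its prefixes. So (9) at $v_l$, $l<t$, gives
$$x_l-M_l=(x_l-Nm_{v_l})+B_{v_l}(x_{<l}-M_{<l}).$$
Lemma 2 gives $|B_{v_l}|\lesssim1$ for all $l\le t$. Thus $|x_<-M_<|\lesssim R\sqrt N$.

By Lemma 3(b) and the induction hypothesis, $M^\circ_t/N$ differs from its nominal value by $\lesssim\omega$. That value is within $\eta$ of $m_v$. Hence the solution of (9) satisfies $\|u_v-\bar u\|_1\lesssim\omega$, and it is admissible once $\omega$ is small enough. The induction has only $H$ steps, so the hidden exponents depend only on $n$ and $H$.

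Finally, Lemma 3(b) and consistency give the bound on $\tilde\Gamma_v$. ∎

**Lemma 6.** Let agent $i$ use any strategy while the others use the biased policies. The joint law of the terminal node and agent $i$'s trajectory is within total variation distance $\delta$ of its law in the forecast problem under the same strategy.

*Proof.* For a terminal node $h$ with prefixes $v_t$ and counts $x=(x_1,\dots,x_H)$, let
$$W(h)=\prod_tP^0_t(z_{t+1}\mid z_t,x_t).$$
Let $\mathsf P^j_h$ be agent $j$'s frozen law along $h$, where agent $i$ uses its chosen strategy. Multiplying the probabilities of all moves shows that a complete play $(h,\tau^1,\dots,\tau^N)$ has probability
$$W(h)\prod_j\mathsf P^j_h(\tau^j)\;\mathbb 1\Big\{\sum_jY(\tau^j)=x\Big\}.$$
Consequently, the probability of $(h,\tau^i)$ in the game is
$$W(h)\,\mathsf P^i_h(\tau^i)\;\mathbb P_h\Big(Y(\tau^i)+\sum_{j\ne i}Y^j=x\Big),\tag{10}$$
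where the $Y^j$ are independent under $\mathbb P_h$, with their frozen laws. In the forecast problem, the last factor is replaced by $\prod_tg_{\theta_{v_t}}(x_t)$.

Let $h$ be typical, and compute $M$ and $\Sigma$ along $h$ from the biased policies of all $N$ agents. Factoring a Gaussian density into its successive conditional densities, and using (9), gives
$$\varphi_\Sigma\Big(\frac{x-M}{\sqrt N}\Big)=\prod_{t=1}^H\varphi_{\tilde\Gamma_{v_t}}\Big(\frac{x_t-Nm_{v_t}}{\sqrt N}\Big).$$
Apply Lemma 2 to the left side. Apply Lemma 5, (2) and Lemma 1(a) to the right side. It follows that the last factor of (10) differs from $\prod_tg_{\theta_{v_t}}(x_t)$ by $\lesssim\omega N^{-dH/2}$.

At each node, at most $(3R\sqrt N)^d$ counts keep the path typical. So the sum of $W(h)$ over typical $h$ is at most $(3R\sqrt N)^{dH}$. By Lemma 1(b), the forecast gives atypical paths probability $\lesssim1/R$.

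Total variation is the sum of the positive parts of the forecast probabilities minus the true probabilities. It is therefore
$$\lesssim\frac1R+R^{dH}\Big(\eta+\frac R{\sqrt N}\Big).\tag{11}$$
Choosing $R$, then $\eta$, and then $C$ makes the distance at most $\delta$. ∎

We can now state the main result.

**Theorem 1.** For every $n$ and $H$, there is a constant $C$ with the following property. Given an anonymous stochastic game satisfying (1), an $\epsilon$-Nash equilibrium under aggregate observation can be computed in deterministic time $L^{\epsilon^{-C}}$. Each agent's strategy depends only on the node and its current local state, and plays every action with probability at least $\kappa$.

*Proof.* Compute $\theta$ by Lemma 4, the exact tables $Q^\theta$ by (3), and the biases by (9). Since $k$ is a power of $1/\epsilon$, this takes the stated time. By Lemma 6, every strategy of agent $i$ earns within $\delta H$ of its reward in the forecast problem. By Remark 2, a deviation gains at most $\epsilon/4+2\delta H\le\epsilon$. ∎

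**Corollary 1.**

(a) If $|\mathbb S|$ and $|\mathbb S_0|$ are also fixed, then an $\epsilon$-Nash equilibrium can be computed in time $L^{\mathrm{poly}(1/\epsilon)}$ for every $N$.

(b) For fixed $n$, $\epsilon$ and discount factor $\gamma<1$, Theorem 1 and part (a) give polynomial-time algorithms for infinite-horizon discounted games.

*Proof.* If (1) fails in (a), then $N\le\mathrm{poly}(1/\epsilon)$. The game is finite and has perfect recall, so it has an equilibrium in behavior strategies, described by $\mathrm{poly}(N)$ probabilities. Rounding these to multiples of $\epsilon/(4nNH^2)$ changes each payoff, including each deviation payoff, by at most $\epsilon/4$. Exhaustive search over the rounded profiles takes time $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(L)$.

For (b), choose $H$ with $\gamma^H/(1-\gamma)\le\epsilon/2$. Solve the $H$-stage game with rewards $\gamma^{t-1}r^i$ to accuracy $\epsilon/2$, and continue arbitrarily. ∎

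### B. Full Observation

Under full observation, the game is a Markov game with $|\mathbb S_0||\mathbb S|^N$ states. Its strategies are too large to list, so we evaluate them on demand.

**Theorem 2.** For every $n$ and $H$, there is a constant $C$ such that every anonymous stochastic game satisfying (1) has an $\epsilon$-subgame-perfect equilibrium whose action distributions at any given history can be computed in deterministic time $L^{\epsilon^{-C}}$.

*Proof.* Put $\eta_t=\eta\,(4n^2)^{t-H}$. The agents maintain a common forecast. At stage $t$, with node $v$ and joint state $\mathbf s$, they keep the previous forecast if it is $\eta_t$-consistent for the game started at $(v,\mathbf s)$. Otherwise, and at stage 1, they compute an $\eta_1$-consistent forecast for that game by Lemma 4. The current forecast $\theta$ is thus a function of the history and requires at most $H$ searches.

The agents then play $\pi[Q^\theta_v,u]$, with $u$ chosen so that the conditional mean of the aggregate is exactly $Nm_v$. Consistency at $v$ gives $\delta\|u-\bar u\|_1\le2n\eta_t$, so $u$ is admissible.

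Fix a history, an agent $i$ and its current action $a$, and let the others comply. We prove two claims.

*The next aggregate has law within total variation distance $\delta$ of $g_{\theta_v}$.* The prescribed actions are conditionally independent, and their average covariance differs from $\Gamma_v$ by $O(\eta)$. By Lemma 2 with $t=1$, (2) and Lemma 1(a), the two laws differ pointwise by $\lesssim\omega N^{-d/2}$. Summing over $|x-Nm_v|\le R\sqrt N$ and using Lemma 1(b) gives the bound (11).

*The forecast is replaced at the next stage with probability at most $\delta$.* Let $w$ be a nonterminal node in the subtree of a child $c=(v,x,z')$. By the second line of (5), the value of $\Psi_w$ for the game started at $(v,\mathbf s)$ has the form
$$\frac1N\sum_j\psi^j_{v,w}(s^j).$$
Each $\psi^j_{v,w}$ has at most $n^2$ coordinates, all in $[-1,1]$. Moreover, $\psi^j_{v,w}(s^j)$ is the expectation of $\psi^j_{c,w}$ at agent $j$'s next state under the nominal frozen law.

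For each $c$, draw the state $\tilde s^j(c)$ that agent $j$ would reach from its actual action if its kernel were fed the count $x$. Use these as the true next states when $c$ is realized. For fixed $c$, they are independent across $j$. For $j\ne i$, their laws are within $\ell_1$ distance $2n\eta_t$ of the nominal laws.

Apply Hoeffding's inequality and a union bound over $w$ and the coordinates. Except with probability
$$2n^2H(|\mathbb X||\mathbb S_0|)^H\exp(-N\eta_1^2/2),$$
every coordinate of every average $N^{-1}\sum_j\psi^j_{c,w}(\tilde s^j(c))$ is within $\eta_t$ of its mean. By (1), the exceptional probability is at most $\delta$. Outside this event, the consistency error at the next stage is at most
$$\eta_t+n(2n\eta_t+2/N+\eta_t)\le4n^2\eta_t=\eta_{t+1},$$
whichever child is realized. This proves the second claim.

Now let $V_t=\max_{a'}(Q^\theta_v)^i(s^i,a')$, computed from the current forecast, and let $V_{H+1}=0$. The two claims and (3) give
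$$\big|\mathbb E[r^i_t+V_{t+1}\mid\text{history},\,a]-(Q^\theta_v)^i(s^i,a)\big|\le2\delta H.$$
Sum this over the remaining stages. From any history, every strategy earns at most $V_t+2\delta H^2$. By Remark 2, compliance earns at least $V_t-2\delta H^2-\epsilon/4$. The difference is $3\epsilon/4$. ∎

## VI. Aggregate Forecasts for Model-Free Learning

Suppose now that the game is played in repeated episodes under aggregate observation. The agents know $N$, $H$, the action and state sets, and their own indices, but none of the tables. Each agent observes its own rewards. These may be random, with values in $[0,1]$, mean $r^i_t$, and noise that is conditionally independent given the arguments of $r^i_t$.

An *entry* is a local tuple $(i,t,z,s,a,x)$, a global tuple $(t,z,x)$, or an agent's initial distribution. There are $\Lambda=O(N^n|\mathbb S||\mathbb S_0|)$ entries. An entry becomes *known* after $n_0$ visits. Its estimate is then fixed at the empirical distribution and mean reward of those visits, with the reward rounded to a multiple of $1/n_0$. The *shared model* uses these estimates, and gives unknown entries zero rewards and uniform distributions.

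The agents communicate through the counts. In a *signaling episode*, an agent raises a flag by playing action 1 at the first stage, and otherwise plays action $n$. Samples from signaling episodes are discarded.

> **Algorithm 2: Learning with Aggregate Forecasts**
>
> Repeat the following phase.
>
> 1. Each agent applies Theorem 1 to the shared model with accuracy $\epsilon/2$. All obtain the same profile $\pi$.
> 2. Play $\pi$ for $J$ episodes.
> 3. Each agent raises a flag if it visited one of its own entries, or a global entry, that was unknown at the start of the phase. If no flag is raised, stop and play $\pi$ forever.
> 4. Use a flag to test whether any agent has a newly known entry of its own to announce. While there is one, locate such an agent by binary search on the indices, and let it transmit the entry and its estimate, one bit per episode.

**Theorem 3.** For every $n$ and $H$, there is a constant $C$ such that the following holds under (1). Given $\zeta\in(0,1/2)$ and suitable $n_0$ and $J$, Algorithm 2 stops within
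$$\epsilon^{-C}N^{n+2}\,|\mathbb S||\mathbb S_0|\,(|\mathbb S|+|\mathbb S_0|)\,\log^2\!\big(N|\mathbb S||\mathbb S_0|/\zeta\big)$$
episodes. With probability at least $1-\zeta$, the profile played from then on is an $\epsilon$-Nash equilibrium of the true game. For fixed $\epsilon$, the total computation is polynomial.

*Proof.* Let $\kappa$ be the action probability bound of Theorem 1 at accuracy $\epsilon/2$. Set
$$\beta=\frac{\epsilon}{32NH^2},\qquad p_0=\frac{\epsilon\kappa^H}{8H}.$$
The first $n_0$ samples of each entry may be drawn independently in advance. Apply Hoeffding's inequality to each reward and each subset of next states. For some
$$n_0=O\big(\beta^{-2}(|\mathbb S|+|\mathbb S_0|+\log(\Lambda/\zeta))\big),$$
all reward errors and total variation errors at known entries are then at most $\beta$, with probability at least $1-\zeta/2$. Assume this event.

Let $p$ be the true probability that an episode under $\pi$ visits an unknown entry. Since $\pi$ plays every action with probability at least $\kappa$, a unilateral deviation multiplies the probability of any play by at most $\kappa^{-H}$. It therefore visits an unknown entry with probability at most $\kappa^{-H}p$.

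Couple the true game with the shared model until they differ or visit an unknown entry. An episode has at most $3NH$ state draws. Under $\pi$ or any unilateral deviation, the two payoffs thus differ by at most
$$H\kappa^{-H}p+3NH^2\beta+H\beta.$$
If $p\le p_0$, this is at most $\epsilon/4$, and $\pi$ is an $\epsilon$-Nash equilibrium of the true game.

Every phase except the last collects one of the first $n_0$ samples of some entry. So there are at most $n_0\Lambda+1$ phases. Take
$$J=\lceil p_0^{-1}\ln(2(n_0\Lambda+1)/\zeta)\rceil.$$
The probability of stopping in a phase with $p>p_0$ is at most $(n_0\Lambda+1)(1-p_0)^J\le\zeta/2$.

Each entry is announced at most once, using $O(|\mathbb S|\log n_0+\log\Lambda)$ episodes. All other steps use at most $(n_0\Lambda+1)(J+2)$ episodes. This gives the stated bound. Each phase requires one application of Theorem 1 per agent. ∎

## VII. Dependence on the Accuracy

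We use the following theorem of Rubinstein [22]. There is a constant $\epsilon_0\in(0,1)$ for which it is PPAD-hard to find an $\epsilon_0$-Nash equilibrium of a two-action polymatrix game with pairwise payoffs in $[0,1]$.

**Theorem 4.** Computing an $\epsilon$-Nash equilibrium under aggregate observation, with $\epsilon$ inverse polynomial in $L$, is PPAD-hard. This holds for $n=H=2$, $|\mathbb S|=3$ and rewards affine in the aggregate, even under (1) for any fixed $C$.

Consequently, if time $L^{O(\epsilon^{-c})}$ were achievable for every $c>0$, then PPAD problems of size $\ell$ would be solvable in time $2^{O(\ell^{c'})}$ for every $c'>0$.

*Proof.* Take a polymatrix game with $K\ge2$ players and pairwise payoffs $A^{jl}$, where $A^{jj}=0$. Create $K$ groups of $G$ agents. Rename the actions $0$ and $1$, so that $x$ counts action 1.

Initial local states are uniform on $\{0,1,*\}$. At stage 1, an agent in state $s\in\{0,1\}$ earns $\mathbb 1\{a=s\}$ and moves to $*$. An agent in state $*$ earns nothing and moves to the state equal to its action. The global state $z=z_2$ is uniform on $[K]$.

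At stage 2, an agent of group $j$ in state $s$ *obeys* if it plays $a=\mathbb 1\{s=1,\ z=j\}$. It earns $1/2$ for obeying. If $s\ne*$, it also earns $(3K+F)/(12K)\in[0,1/2]$, where
$$F=(1-y)A^{jz}(s,0)+yA^{jz}(s,1),\qquad y=3(x-a)/G.$$

Consider an $\epsilon$-Nash equilibrium with $\epsilon\le1/12$. The payoff of an agent whose initial state is $0$ or $1$ depends only on its own actions. So it has such a state and fails to match it with probability at most $\epsilon$. Hence every agent plays each first action with probability at least $1/4$.

Switching to obedience does not affect an agent's own $F$, so each agent disobeys with probability at most $2\epsilon$. The other agents depend on agent $i$ only through $a^i_1$. Given either value of $a^i_1$, the expected number of them who disobey is therefore at most $8\epsilon N$, whatever agent $i$'s state and strategy are. Their disobedience changes the expectation of $F$ by at most $24K\epsilon$.

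Let $p_i=\mathbb P(a^i_1=1\mid s^i_1=*)$, and let $\bar p_j$ be its average over group $j$. Let $U_j(a)$ be player $j$'s polymatrix payoff against $\bar p$. If the others obey and $z\ne j$, then $y$ has mean $\bar p_z$. So an agent of group $j$ who starts in $*$, plays $a$, and then obeys earns within $2\epsilon$ of
$$\frac34+\frac{U_j(a)}{12K^2}.$$
This initial state has probability $1/3$. The equilibrium condition thus gives
$$\max_aU_j(a)-p_iU_j(1)-(1-p_i)U_j(0)\le84K^2\epsilon.$$
Averaging over each group shows that $\bar p$ is an $84K^2\epsilon$-Nash equilibrium of the polymatrix game.

Take $1/\epsilon=\lceil84K^2/\epsilon_0\rceil$, and take $G$ polynomial in $K$ and large enough for (1). Then $L=\mathrm{poly}(K)$, which proves hardness. The last claim follows from $L^{O(\epsilon^{-c})}=2^{O(K^{2c}\log K)}$. ∎

## VIII. Conclusion

We have shown that, for a fixed horizon and number of actions, interaction through action counts suffices to compute and learn approximate equilibria of stochastic games at a cost polynomial in the number of agents. The exponents are large, and Algorithm 2 is a coordinated protocol rather than a simple adaptive rule, so these results establish tractability without yet giving a practical method.

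Two questions remain open. The first is whether the running time can be improved to $f(\epsilon)\,\mathrm{poly}(L)$, which Theorem 4 does not exclude. The second is whether the results extend to arbitrary dependence on the counts of local states, which exploration cannot always control.

## References

[1] S. Kara and T. Başar, "Aggregate fictitious play for learning in anonymous polymatrix games (extended version)," arXiv:2508.19371, 2025.

[2] C. Daskalakis and C. H. Papadimitriou, "Approximate Nash equilibria in anonymous games," *J. Economic Theory*, 2015.

[3] C. Daskalakis, A. De, G. Kamath, and C. Tzamos, "A size-free CLT for Poisson multinomials and its applications," *STOC*, 2016.

[4] I. Diakonikolas, D. M. Kane, and A. Stewart, "The Fourier transform of Poisson multinomial distributions and its algorithmic applications," *STOC*, 2016.

[5] P. W. Goldberg and S. Turchetta, "Query complexity of approximate equilibria in anonymous games," *J. Computer and System Sciences*, 2017.

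[6] Y. Cheng, I. Diakonikolas, and A. Stewart, "Playing anonymous games using simple strategies," *SODA*, 2017.

[7] Z. Liu, "On the limits of anonymity in equilibrium computation," arXiv:2610.16848.

[8] Y. Cheng, "Settling the complexity of computing approximate Nash equilibria in anonymous games," arXiv:2612.41106.

[9] N. Saldi, T. Başar, and M. Raginsky, "Markov–Nash equilibria in mean-field games with discounted cost," *SIAM J. Control and Optimization*, 2018.

[10] B. Yardim, A. Goldman, and N. He, "When is mean-field reinforcement learning tractable and relevant?" *AAMAS*, 2024.

[11] B. Yardim and N. He, "Exploiting approximate symmetry for efficient multi-agent reinforcement learning," arXiv:2408.15173, 2024.

[12] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[13] R. J. Lipton, E. Markakis, and A. Mehta, "Playing large games using simple strategies," *EC*, 2003.

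[14] S. Barman, "Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem," *STOC*, 2015.

[15] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, 2002.

[16] D. Abreu, D. Pearce, and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, 1990.

[17] M. Kearns, M. L. Littman, and S. Singh, "Graphical models for game theory," *UAI*, 2001.

[18] M. Kearns and D. Koller, "Efficient reinforcement learning in factored MDPs," *IJCAI*, 1999.

[19] R. I. Brafman and M. Tennenholtz, "R-max: A general polynomial time algorithm for near-optimal reinforcement learning," *J. Machine Learning Research*, 2002.

[20] S. Hart and Y. Mansour, "How long to equilibrium? The communication complexity of uncoupled equilibrium procedures," *Games and Economic Behavior*, 2010.

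[21] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Computational Mathematics and Mathematical Physics*, 1980.

[22] A. Rubinstein, "Inapproximability of Nash equilibrium," *SIAM J. Computing*, 2018.
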